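# PRIORITY-AWARE EXPLAINABLE CLUSTERING WITH ONE-SIDED ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A threshold decision tree explains a $k$-medians clustering at the expense of moving some points to other clusters. When clusters have priorities, the harmful moves are those to a cluster of lower priority. Known algorithms, including priority-aware ones, bound the cost of the tree but allow such moves.

In this paper, we show that these moves can be eliminated without any separation assumption, and we determine the price of doing so. For any $n$ points and $k$ centers in $s$ priority classes, we construct a tree with $O(k^2\log n)$ leaves that moves *no* point to a lower class and has competitive ratio $O(\log n\cdot\min\{s,\log\log n\})$. Neither bound depends on the dimension. Both are tight when $k$ lies between a polylogarithm and a small power of $n$: with a constant factor fewer leaves the ratio becomes polynomial in $n$, and the ratio cannot be improved until the tree has nearly $k^3$ leaves. For larger trees, with $N\le n^{1/100}$ leaves, the optimal ratio is $\Theta(\log n\log k/\log N)$.

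## 1 INTRODUCTION

A $k$-medians clustering of a data set $X\subseteq\mathbb R^d$ assigns each point to the closest of $k$ centers in the $\ell_1$ norm. Such an assignment depends on all features at once and is hard to audit. Moshkovitz, Dasgupta, Rashtchian, and Frost (2020) suggested replacing it with a *threshold tree* $\mathcal T$, whose internal nodes test conditions $x_i\le\theta$ and whose leaves are labeled with centers. If $\mathcal T(x)$ is the label of $x$ and $C$ is the set of reference centers, the *competitive ratio* of the tree is

$$\frac{\sum_{x\in X}\|x-\mathcal T(x)\|_1}{\sum_{x\in X}\min_{c\in C}\|x-c\|_1}.$$

With $k$ leaves, the optimal worst-case ratio is $\Theta(\log k)$ (Gupta et al., 2023; Makarychev and Shan, 2023).

Anonymous (2027) pointed out that the errors of a tree are not equally harmful. In their example, sending a tumor from a malignant cluster to a benign one can cause a missed diagnosis, while the opposite error is less serious. They divide the centers into priority classes $P_1,\dots,P_s$, with $P_1$ the highest. For two classes with $m$ high-priority centers, their tree has $2k$ leaves and ratio $O(\log m)$ on the high-priority clusters.

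A bound on cost, however, does not prevent the error in this example. Place a high-priority center at $0$ and a low-priority center at $1$. Their algorithm gives the point $0.49$ the low-priority label with probability $0.49$. On a line we could move the threshold to the midpoint. In high dimension the boundary between two clusters involves every coordinate, and a small tree reads only a few of them. This leads to the following question: can a tree whose size does not depend on the dimension make all of its errors in the harmless direction and still have low cost?

We say that $\mathcal T$ *demotes* $x$ if some closest center of $x$ has strictly higher priority than $\mathcal T(x)$. A tree is *safe* on $X$ if it demotes no point of $X$.

**Our results.** Consider instances of any dimension with at most $n$ points (counted with multiplicity), at most $k$ centers, at most $s$ classes, and positive reference cost. Let $\mathrm{Price}(n,k,s,N)$ be the supremum, over these instances, of the best ratio of a safe tree with at most $N$ leaves. Our main theorem shows that the price has two transitions, near $k^2$ and $k^3$ leaves.

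**Theorem 1.1.** *There is an absolute constant $A$ such that the following hold for all sufficiently large $n$, all $\log n\le k\le n^{1/100}$, and all $2\le s\le k$.*

*(a) If $N\le k^2\log n/A$, then $\mathrm{Price}(n,k,s,N)=\Omega(n^{1/7})$.*

*(b) If $Ak^2\log n\le N\le k^3/\log^4 n$, then*
$$\mathrm{Price}(n,k,s,N)=\Theta\big(\log n\cdot\min\{s,\log\log n\}\big).$$

*(c) If $Ak^3\log^2 n\le N\le n^{1/100}$, then*
$$\mathrm{Price}(n,k,s,N)=\Theta\Big(\frac{\log n\cdot\log k}{\log N}\Big).$$

The upper bounds come from randomized algorithms that look only at the centers, so their guarantees also cover future points. A random tree is *$\delta$-safe* if it demotes each fixed $x\in\mathbb R^d$ with probability at most $\delta$. It has ratio $\alpha$ if $\mathbb E\|x-\mathcal T(x)\|_1\le\alpha\min_c\|x-c\|_1$ for every $x$.

**Theorem 1.2.** *Let $m=k-|P_s|$, $\delta\in(0,1/2]$, and $\lambda=\ln(k/\delta)$. There is an algorithm with expected polynomial running time that outputs a $\delta$-safe tree with ratio $O(\lambda\min\{s,\log 2\lambda\})$. The tree has at most $k(1+2m\lambda)$ leaves in expectation, and never more than $2kds$.*

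Thus, for a constant number of classes, we keep the classical $O(\log k)$ ratio while the demotion probability drops to any inverse polynomial in $k$. This holds even for points on a cluster boundary. If the ratio may depend on $d$, we can protect the whole space at once.

**Theorem 1.3.** *Let $\lambda=d+\ln k$. There is an algorithm with expected polynomial running time whose output is always safe on all of $\mathbb R^d$, has at most $2kds$ leaves, and has ratio $O(\lambda\min\{s,\log 2\lambda\})$.*

Both theorems can be combined with the $O(\log 2|P_1|)$ ratio of Anonymous (2027) for the top class (Remark 5.5). Appendix A gives the algorithm for Theorem 1.1(c), and Appendix B proves the lower bounds. It also shows that the product $km$ in Theorem 1.2 is needed even for some $m\ll k$, and that the factor $d$ in the ratio of Theorem 1.3 is needed. Appendix C treats $k$-means, where the size of a safe tree must depend on the dimension.

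## 2 PRIOR WORK

Moshkovitz et al. (2020) proved bounds of $O(k)$ and $\Omega(\log k)$ for explainable $k$-medians. Random cuts were analyzed by Gamlath et al. (2021), Makarychev and Shan (2021), and Esfandiari et al. (2022), and shown to be optimal by Gupta et al. (2023) and Makarychev and Shan (2023). Extra leaves were used to reduce the cost by Frost et al. (2020) and Makarychev and Shan (2022). The closest work to ours is Anonymous (2027), from which we take the priority model. These results do not restrict the direction of errors. Bandyapadhyay et al. (2022) study a different notion of fidelity: the number of points that must be deleted before a tree reproduces a clustering exactly.

Asymmetric errors are well studied in supervised learning, for example in Neyman–Pearson classification (Scott and Nowak, 2005) and reliable learning (Kalai et al., 2012). There one competes with the best classifier in a given family, whereas we ask whether a good small tree exists at all. Falling trees (Babbar et al., 2026) prioritize risk through a monotonicity constraint on the tree.

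We borrow several techniques. The continuous-time view of random cuts, and the idea of isolating the effect of a single cut, come from Gupta et al. (2023) and Makarychev and Shan (2023). Comparing distances through random coordinates is standard in nearest neighbor search (Indyk and Motwani, 1998; Kushilevitz et al., 2000). Keeping all candidates with few mismatches, as in Appendix A, is the usual approach to searching with lies (Rivest et al., 1980). Centers with disjoint supports were used by Moshkovitz et al. (2020) to force deep trees.

## 3 PRELIMINARIES

Except in Appendix C, $\|\cdot\|$ is the $\ell_1$ norm. We write $\log$ for the base-2 logarithm. The $k\ge2$ centers are distinct, and $h\prec c$ means that $h$ has strictly higher priority than $c$.

For the upper bounds we scale and translate so that $C\subseteq[0,1]^d$, and use cuts $\omega=(i,\theta)$ from $\Omega=[d]\times(0,1)$. It suffices to consider $x\in[0,1]^d$. Indeed, a point $x$ and its projection $x'$ onto the cube reach the same leaf, and $\|x-c\|=\|x-x'\|+\|x'-c\|$ for all $c\in C$.

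Let $\mu$ be Lebesgue measure on $\Omega$, and let $S(y,z)$ be the set of cuts that separate $y$ from $z$. For points of the cube,

$$\mu(S(y,z))=\|y-z\|,\qquad S(y,z)=S(x,y)\,\triangle\,S(x,z).\tag{1}$$

Consequently, if $h$ is a closest center of $x$, then every center $c$ satisfies

$$\mu\big(S(c,h)\cap S(c,x)\big)=\frac{\|c-h\|+\|c-x\|-\|x-h\|}{2}\ \ge\ \frac{\|c-h\|}{2}.\tag{2}$$

Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $d\mu\,dt$. We call $(\omega,t)\in\Pi$ an *arrival* of the cut $\omega$ at time $t$. We use the tail bound $\Pr[\mathrm{Poisson}(\nu)\le\nu/2]\le e^{-\nu/8}$ and the Mecke equation (Last and Penrose, 2017, Theorem 4.1): for measurable $f\ge0$,

$$\mathbb E\sum_{a\in\Pi}f(a,\Pi)=\int_\Omega\int_0^\infty\mathbb E\,f\big((\omega,t),\,\Pi\cup\{(\omega,t)\}\big)\,dt\,d\mu(\omega).\tag{3}$$

The algorithm RANDOMCUTS starts with one leaf containing $C$ and processes the arrivals in order of time. Each arrival splits every current leaf that has centers on both sides of its cut. The resulting tree $\mathcal T_0$ has one leaf for each center.

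**Theorem 3.1** (Gupta et al., 2023; Makarychev and Shan, 2023)**.** *For every $x$, $\mathbb E\|x-\mathcal T_0(x)\|\le O(\log k)\min_{c\in C}\|x-c\|$.*

For a fixed point $x$, let $\tau_c$ be the time of the first arrival in $S(x,c)$. It is exponential with rate $\|x-c\|$.

**Lemma 3.2.** *Let $c=\mathcal T_0(x)$ and let $c'\ne c$ be a center. The first arrival in $S(c,c')$ does not separate $x$ from $c$. Moreover, $\tau_c\ge\tau_{c'}$.*

*Proof.* The centers $c$ and $c'$ share a leaf until that arrival splits it. So its cut lies on the path to the leaf of $c$, which $x$ follows. If $\tau_c<\tau_{c'}$, then by (1) the arrival at time $\tau_c$ is the first one in $S(c,c')$. It separates $x$ from $c$, a contradiction. □

## 4 SAFE EXPLAINABLE CLUSTERING WITH MULTIPLE PRIORITY CLASSES

In this section, we describe the algorithm behind Theorems 1.2 and 1.3. We begin with two simpler approaches and the obstacles they meet.

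The first is to sample several independent trees and return the vote of highest priority. Let $C=\{e_1,\dots,e_k\}$, with only $e_1$ of high priority, and let $x=\varepsilon e_1$. As $\varepsilon\to0$, RANDOMCUTS returns $e_1$ with probability tending to $1/k$. So $\Omega(k)$ votes are needed, and combining trees in the direct way multiplies their sizes.

The second is to verify the proposed center $c$ with fresh random cuts. If the first disagreement between $x$ and $c$ comes at time $t$, then the closest center is very likely within distance $q/t$ of $c$, for a logarithmic $q$. We can return the center of highest priority in that ball. The obstacle is that $\mathbb E[1/t]$ is infinite for an exponential time $t$, so this analysis pays a factor $q$ at every distance scale.

**Our algorithm.** We verify $c$ with the *same* arrivals that selected it, and only with those that are relevant to $c$. Fix $q\ge1$. The *deadline* of two distinct centers $c,h$ is $q/\|c-h\|$. Define

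$$\Pi(c,h)=\{(\omega,t)\in\Pi:\ \omega\in S(c,h),\ t\le q/\|c-h\|\}.$$

The size of this set is Poisson with mean $q$.

For $R\ge0$, let $P_j$ be the highest class that has a center within distance $R$ of $c$. Let $\mathrm{up}(c,R)$ be the center of $P_j$ closest to $c$, with ties broken by a fixed rule. In particular, $\mathrm{up}(c,0)=c$.

> **Algorithm SAFECUTS**
>
> **Input:** Priority classes $P_1,\dots,P_s$ and a parameter $q$.
> **Output:** A threshold tree $\mathcal T$.
>
> 1. Sample $\Pi$ and use it to build the RANDOMCUTS tree $\mathcal T_0$.
> 2. For each center $c$, form the *checklist* $Q_c=\bigcup_{h\prec c}\Pi(c,h)$.
> 3. Replace the leaf of $c$ by a path that tests the cuts of $Q_c$ in order of time. A point *fails* a test if the cut separates it from $c$.
> 4. A point whose first failed test has time $\phi$ exits to a leaf labeled $\mathrm{up}(c,q/\phi)$.
> 5. A point that passes all tests reaches a leaf labeled $c$. For such a point, set $\phi=\infty$.

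Figure 1: Safe explainable $k$-medians clustering

With two classes, every low-priority cluster remains a single box, so a low-priority verdict is still explained by one conjunction of conditions.

## 5 ANALYSIS OF THE SAFE EXPLAINABLE CLUSTERING ALGORITHM

### 5.1 Proof of Theorem 1.2

The analysis rests on two lemmas.

**Lemma 5.1.** *Let $h$ have the highest priority among the closest centers of $x$. If $\mathcal T$ demotes $x$, then there is a center $c$ with $h\prec c$ such that no arrival of $\Pi(c,h)$ separates $x$ from $c$.*

**Lemma 5.2.** *Let $r=\min_{c'\in C}\|x-c'\|$, $c=\mathcal T_0(x)$, and $\Delta=\|c-\mathcal T(x)\|$. Then*
$$\mathbb E\,\Delta\le 3\,\mathbb E\|x-c\|+qr\cdot\min\{3(s-1),\ 3+\ln 2q\}.$$

We first derive the theorem from them.

*Proof of Theorem 1.2.* Take $q=2\lambda$. By (2), for a fixed $c$ the event in Lemma 5.1 has probability at most $e^{-q/2}=\delta/k$. A union bound shows that $\mathcal T$ is $\delta$-safe. The ratio follows from Lemma 5.2, Theorem 3.1, and the triangle inequality.

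The tree has $k+\sum_c|Q_c|$ leaves, and $\mathbb E|Q_c|\le mq$. Each checklist consists of at most $s-1$ consecutive runs of tests that share a failure label. Within a run, keep only the tightest upper and lower bound on each coordinate. This preserves all labels and leaves at most $k(1+2d(s-1))\le2kds$ leaves.

It remains to implement the sampling. The coordinates of the centers divide $\Omega$ into $O(dk)$ intervals, in each of which all cuts split $C$ in the same way. From an interval that splits $C$, we need only the first arrival and the arrivals before the latest deadline of a pair that it separates. The interval is no longer than the distance between that pair, so we need at most $1+q$ of its arrivals in expectation. □

*Proof of Lemma 5.1.* Let $c=\mathcal T_0(x)$. Since $h\prec\mathrm{up}(c,q/\phi)$, we have $h\prec c$ and $\|c-h\|>q/\phi$. Hence $\Pi(c,h)\subseteq Q_c$, and the deadline of $c,h$ precedes $\phi$. So $x$ passed every test in $\Pi(c,h)$. □

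*Proof of Lemma 5.2.* If $r=0$, then $x=c$ passes all tests and $\Delta=0$. Assume $r>0$. Let $c^*$ be a closest center and $S^*=S(x,c^*)$, so that $\mu(S^*)=r$. Let $(\omega_1,t_1)$ be the first arrival in $S^*$, and let $t_2$ be the time of the second.

A failed test lies in $S(x,c)$, so $\phi\ge\tau_c$. By Lemma 3.2 and the definition of the label,

$$\phi\ \ge\ \max_{h\in C}\tau_h\ \ge\ t_1,\qquad \Delta\le q/\phi.\tag{4}$$

**The bound in terms of $s$.** Let $d_j=\min_{h\in P_j}\|x-h\|>0$. If $\Delta>0$, then $\mathcal T(x)\in P_j$ for some $j<s$, and $\Delta$ is the distance from $c$ to $P_j$. Thus $|\Delta-d_j|\le\|x-c\|$.

If $\|x-c\|\ge d_j/2$, this gives $\Delta\le3\|x-c\|$. Otherwise $d_j/2\le\Delta\le3d_j/2$, and (4) gives $t_1\le2q/d_j$. Therefore

$$\Delta\le3\|x-c\|+\sum_{j<s}\tfrac32\,d_j\,\mathbf 1\{t_1\le2q/d_j\}.$$

Since $\Pr[t_1\le u]\le ru$, each term of the sum has expectation at most $3qr$.

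**The bound independent of $s$.** Let $S'$ be the set of cuts $\omega\in S^*$ that have some center on the same side as $x$. For $\omega\in S'$, let $h_\omega$ be such a center closest to $x$, and let $D_\omega=\|x-h_\omega\|$. These objects do not depend on $\Pi$.

**Claim 5.3.** *If $\Delta>\|x-c\|$ and $\phi<t_2$, then $\omega_1\in S'$ and $t_1\le2q/D_{\omega_1}$.*

*Proof of Claim 5.3.* By (4), $\|x-c\|<q/t_1$. We consider two cases.

*Case I: $\omega_1$ does not separate $x$ from $c$.* Then $\omega_1\in S'$ and $D_{\omega_1}\le\|x-c\|<q/t_1$.

*Case II: $\omega_1$ separates $x$ from $c$.* We first show that no arrival before $t_2$ lies in $S(c,c^*)$. This is trivial if $c=c^*$. Otherwise, by Lemma 3.2 and (1), the first arrival in $S(c,c^*)$ lies in $S^*\setminus S(x,c)$. It is therefore not $(\omega_1,t_1)$, and its time is at least $t_2$.

The first failed test lies in $S(x,c)$ and precedes $t_2$, so by (1) it lies in $S^*$. Hence it is $(\omega_1,t_1)$. By the definition of $Q_c$, there is a center $h$ with $\omega_1\in S(c,h)$ and $\|c-h\|\le q/t_1$. This center is on the same side of $\omega_1$ as $x$. So $\omega_1\in S'$ and $D_{\omega_1}\le\|x-c\|+\|c-h\|<2q/t_1$. □

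Combining the claim with (4), we obtain

$$\Delta\le\|x-c\|+\frac q{t_2}+q\sum_{(\omega,t)\in\Pi,\ \omega\in S'}\frac{\mathbf 1\{t\le2q/D_\omega\}}{\max\{t,\tau_{h_\omega}\}}.\tag{5}$$

The time $t_2$ has density $r^2te^{-rt}$, so $\mathbb E[1/t_2]=r$.

To bound the sum, note that $\omega\notin S(x,h_\omega)$. Adding an arrival of $\omega$ to $\Pi$ therefore does not change $\tau_{h_\omega}$, which is exponential with rate $D_\omega$. For an exponential variable $\tau$ with rate $D$, splitting the integral at $t=\tau$ gives

$$\mathbb E\int_0^{2q/D}\frac{dt}{\max\{t,\tau\}}\le1+\int_0^{2q/D}\frac{\Pr[\tau<t]}{t}\,dt\le1+\int_0^{2q/D}\frac{\min\{1,Dt\}}{t}\,dt=2+\ln2q.$$

By (3), the sum in (5) has expectation at most $\mu(S')(2+\ln2q)\le r(2+\ln 2q)$. Hence $\mathbb E\,\Delta\le\mathbb E\|x-c\|+qr(3+\ln2q)$. □

### 5.2 Trees That Demote No Point

**Lemma 5.4.** *Suppose a random tree is $\frac1{4n}$-safe, has ratio $\alpha$, and has at most $N$ leaves in expectation. For any $X$ with at most $n$ points, with probability at least $1/4$ the tree is safe on $X$, has ratio at most $4\alpha$ on $X$, and has at most $4N$ leaves.*

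*Proof.* By a union bound and Markov's inequality, each of the three properties fails with probability at most $1/4$. □

The three properties can be checked, so we resample until they hold. Together with Theorem 1.2, this proves the upper bound in Theorem 1.1(b), in fact for all $n\ge k$.

*Proof of Theorem 1.3.* Take $q=4(d+\ln4k^2)$ and fix centers $h\prec c$. Let $g_i$ be the distance from $c_i$ to the nearest threshold of $\Pi(c,h)$ in coordinate $i$, or $|c_i-h_i|$ if there is none. If no arrival of $\Pi(c,h)$ separates a point $x$ from $c$, then $\mu(S(c,h)\cap S(c,x))\le\sum_ig_i$.

Let $G$ be the event that $\sum_ig_i<\|c-h\|/2$ for all pairs $h\prec c$. By (2) and Lemma 5.1, on $G$ the tree demotes no point of $\mathbb R^d$.

For a fixed pair, the variables $qg_i/\|c-h\|$ are independent and are dominated by exponential variables $E_i$ of mean 1. Since $\mathbb E\,e^{E_i/2}=2$,

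$$\Pr[G\text{ fails}]\le k^2\Pr\Big[\sum_iE_i\ge q/2\Big]\le k^2\,2^de^{-q/4}\le1/4.$$

We resample $\Pi$ until $G$ holds. This multiplies the expected cost of every point by at most $4/3$. The ratio and the size follow as in Theorem 1.2. □

**Remark 5.5.** For each leaf $v$ of $\mathcal T_0$, take the deepest node on the path to $v$ that contains a center of $P_1$, and let $\bar c_v$ be a uniformly random such center. Lemma 5.2 of Anonymous (2027) states that if the closest center $c^*$ of $x$ is in $P_1$ and $v$ is the leaf of $x$, then $\mathbb E\|x-\bar c_v\|\le O(\log2|P_1|)\|x-c^*\|$. Split each leaf of $\mathcal T$ below $v$ by a fresh run of RANDOMCUTS on its label and $\bar c_v$. This at most doubles the size and never lowers a priority. By Theorem 3.1 it preserves our ratios up to a constant, and it gives the top class ratio $O(\log2|P_1|)$, independently of $k$ and $\delta$.

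## A SAFE EXPLAINABLE CLUSTERING WITH MORE LEAVES

In this section, we lower the ratio by letting the tree continue past $b$ failed tests.

**Theorem A.1.** *Let $\delta\in(0,1/2]$, let $q\ge16\ln(2k/\delta)$, and let $b$ be an integer with $1\le b\le q/4$. There is a $\delta$-safe random tree with at most $k(5kq)^{b+1}$ leaves and ratio at most $1+4q/b$.*

> **Algorithm TOLERANTCUTS**
>
> 1. Sample $\Pi$ and let $Q=\bigcup_{c\ne h}\Pi(c,h)$. Repeat until $|Q|\le4kq$ and $|\Pi(c,h)|>q/2$ for all $c\ne h$.
> 2. Test the cuts of $Q$ in order of time. A test is a *mismatch* for a center if it separates that center from the point. A center is *alive* while it has at most $b$ mismatches.
> 3. Stop at the first test after which no center is alive. Let $\phi$ be its time, and let $c$ be a center that was alive just before it.
> 4. If the tests run out with some center $c$ alive, set $\phi=\infty$.
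> 5. Label the leaf $\mathrm{up}(c,q/\phi)$.

Figure 2: Safe explainable clustering that tolerates $b$ mismatches

*Proof.* **Step 1 succeeds with probability at least $1/2$.** Fix a minimum spanning tree of $C$. For every cut that splits $C$, one of the closest pairs it separates is an edge of this tree. That pair has the latest deadline among the pairs separated by the cut. So $Q$ is the union of $\Pi(c,h)$ over the $k-1$ tree edges, and $\Pr[|Q|>4kq]\le1/4$. The second condition fails with probability at most $\binom k2e^{-q/8}\le1/8$. Conditioning on success thus at most doubles probabilities and expectations of nonnegative variables.

**Size.** A leaf is determined by its center $c$ and the at most $b+1$ mismatches of $c$ on its path. So there are at most $k(|Q|+1)^{b+1}\le k(5kq)^{b+1}$ leaves.

**Safety.** Let $h$ be as in Lemma 5.1. If $x$ is demoted, then $\|c-h\|>q/\phi$, so all of $\Pi(c,h)$ was tested before time $\phi$. At most $b\le q/4$ of these arrivals separate $x$ from $c$. For a fixed $c$, before conditioning, the number of such arrivals is Poisson with mean at least $q/2$, by (2). The demotion probability is therefore at most $2ke^{-q/16}\le\delta$.

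**Cost.** Let $c^*$ be a closest center and $r=\|x-c^*\|$. Let $t^*$ be the time of the $(b+1)$st arrival of $\Pi$ in $S(x,c^*)$, with $t^*=\infty$ if $r=0$. The center $c^*$ is alive before $t^*$, so $\phi\ge t^*$.

We claim that $\|c-c^*\|\le q/t^*$. Otherwise both centers are alive after all of $\Pi(c,c^*)$ has been tested. But this set has more than $q/2\ge2b$ arrivals, and each is a mismatch for one of the two centers, a contradiction.

Hence $\|x-\mathcal T(x)\|\le r+2q/t^*$. For $r>0$, before conditioning, $t^*$ has a Gamma distribution with shape $b+1$ and rate $r$, so $\mathbb E[1/t^*]=r/b$. The ratio follows. □

*Proof of the upper bound in Theorem 1.1(c).* Take $\delta=1/(4n)$ and $q=16\ln(8kn)$. Let $b$ be the largest integer with $k(5kq)^{b+1}\le N$. For large $A$ we have $b\ge1$, and also $b\le\log N\le q/4$. Since $k\ge\log n$, we have $5kq\le k^3$ for large $n$. Maximality of $b$ then gives $N<k^{3b+7}\le k^{10b}$. So $q/b=O(\log n\log k/\log N)$. The size bound always holds, and Lemma 5.4 completes the proof. □

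## B LOWER BOUNDS FOR SAFE EXPLAINABLE CLUSTERING

All points in this section lie in $\{0,1\}^d$, and we identify them with subsets of $[d]$. We may assume that each node queries one bit and that no bit is queried twice on a path. The *zero path* is the path of the point $\varnothing$. A tree is *faithful* if it labels every center with itself.

Each construction has a set $W$ of *witnesses*, which must not be demoted, and a multiset $Y$ on which we measure cost. The next lemma turns them into a data set. Let $Z=\lfloor n^{1/7}\rfloor\ge 2$.

**Lemma B.1.** *Suppose that $d,|C|,|W|,|Y|\le Z$, that $W\not\subseteq C$, and that each point of the nonempty multiset $Y$ is within distance $\rho\in[1,d]$ of a center. Suppose that every faithful tree with at most $N$ leaves that is safe on $W$ has average cost at least $\alpha\rho$ on $Y$. Then there is a data set of at most $n$ points on which every safe tree with at most $N$ leaves has ratio at least $\min\{\alpha,Z\}/2$.*

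*Proof.* Take $W$, together with $Z^2$ copies of $Y$ and $Z^5$ copies of $C$. This gives at most $Z^7$ points. The reference cost is positive and at most $Z^2+Z^2|Y|\rho\le2Z^2|Y|\rho\le2Z^4$. A faithful safe tree with at most $N$ leaves pays at least $Z^2|Y|\alpha\rho$. An unfaithful tree pays at least $Z^5$. □

Lemmas B.2–B.4 hold for every block size $B$ divisible by 4. To prove Theorem 1.1 we let $B$ be the largest power of two that is at most $(\log n)/100$. Then $B>(\log n)/200$ and $2^B\le n^{1/100}$.

### B.1 The Number of Leaves

**Lemma B.2.** *For $m\ge2$ and $g\ge4$, there are $m$ high-priority centers, $gm$ low-priority centers, and at most $gm^22^{gB}$ witnesses in dimension $gmB$, such that every faithful tree that is safe on the witnesses has more than $B\binom m2$ leaves.*

*Proof.* Split the coordinates into $m$ *groups* of size $gB$, and split each group into $g$ *blocks* of size $B$. The groups are the high-priority centers and the blocks are the low-priority centers.

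The witnesses are the sets $w=c\cup(h\setminus F)$, where $c$ is a block, $h$ is a group disjoint from $c$, and $F\subseteq h$ has size $B$. Then $\|w-h\|=2B$, while every block is at distance at least $|w|-B=(g-1)B$ from $w$. So $w$ must receive a high-priority label.

It follows that the path of a block $c$ queries more than $B$ coordinates in every group $h$ disjoint from $c$. Otherwise we could choose $F$ to contain these queries, and $w$ would receive the label $c$.

By faithfulness, the zero path queries all blocks but at most one. Order the blocks by their first query on it. For $i\le m$, the $i$th block leaves the zero path at its first query. At that moment at least $m-i$ groups have not been queried at all, and all of them are disjoint from this block. So the subtree that the block enters has at least $(m-i)B$ internal nodes. These subtrees are disjoint, and summing over $i$ proves the lemma. □

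*Proof of Theorem 1.1(a).* Take $g=4$ and $m=\lfloor k/5\rfloor$. Then $|W|\le k^2n^{4/100}\le Z$ and $d\le kB\le Z$. For large $A$ we have $N\le B\binom m2$, so no faithful safe tree with at most $N$ leaves exists. Apply Lemma B.1 with $Y=C$, $\rho=1$, and $\alpha=Z$. □

Each witness in Lemma B.2 is at least $(g-1)/2$ times closer to a high-priority center than to any low-priority center. Taking $g$ to be a large constant and shrinking $B$ accordingly shows that $\Omega(k^2\log n)$ leaves remain necessary under any constant separation.

The next lemma covers instances with few high-priority centers.

**Lemma B.3.** *Let $1\le r\le B/4$ and $d=mB$. There are $m$ high-priority centers, $\binom dr$ low-priority centers, and at most $\binom dr m2^B$ witnesses, such that every faithful tree that is safe on the witnesses has more than $\binom{d/4}{r+1}$ leaves.*

*Proof.* The high-priority centers are $m$ disjoint blocks of size $B$. The low-priority centers are all sets of size $r$. The witnesses are the sets $c\cup z$, where $|c|=r$ and $z$ is a subset of a block with $|z|>3B/4$. A witness is at distance less than $B/2$ from that block and more than $B/2$ from every set of size $r$.

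So the path of a low-priority center queries at least $B/4$ coordinates of each block, and has length at least $d/4$. Any node of depth $p<d/4$ with at most $r$ answers equal to 1 lies on such a path, and is therefore internal. By induction on depth, all such answer sequences occur in the tree. Thus there are at least $\sum_{p<d/4}\binom pr=\binom{d/4}{r+1}$ internal nodes. □

For fixed $r$, this bound is $\Omega(km\log n)$ with $m\log n=\Theta(k^{1/r})$. It matches Theorem 1.2 with $\delta=1/(4n)$.

### B.2 The Trade-off Between Leaves and Cost

**Lemma B.4.** *Let $d=mB$, and let $b$ be even with $2\le b\le B/2$. Take $m$ disjoint blocks of size $B$ as high-priority centers and $\varnothing$ as the only low-priority center. Let $Y$ consist of all sets of size $b$. There are at most $|Y|m2^B$ witnesses such that every tree that is safe on them and has $N\le\frac14(d/b)^{b/2}$ leaves has average cost at least $B/8$ on $Y$.*

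*Proof.* The witnesses are the sets $y\cup z$, where $y\in Y$ and $z$ is a subset of a block with $|z|>B/2$. Each is strictly closer to that block than to $\varnothing$. So if $y\in Y$ has label $\varnothing$, its path queries at least half of every block and has length at least $d/2$.

Choose $y\in Y$ uniformly, and pad paths shorter than $d/2$ with arbitrary new queries. Given the answers so far, the remaining elements of $y$ are uniform among the unqueried coordinates. Hence the number of ones among the first $d/2$ answers is distributed as $|y\cap[d/2]|$. By symmetry, it is less than $b/2$ with probability at most $1/2$.

A leaf whose path has at least $b/2$ ones is reached with probability at most $(b/d)^{b/2}$. Therefore

$$\Pr[\mathcal T(y)=\varnothing]\le\tfrac12+N(b/d)^{b/2}\le\tfrac34.$$

Any other label costs at least $B-b\ge B/2$. □

*Proof of the lower bound in Theorem 1.1(c).* Take $m=k-1$ and $b=2\lceil\log(4N)/\log k\rceil\le6\log N/\log k$. For large $n$ we have $b\le B/2$, so $d/b\ge k$ and Lemma B.4 applies. Since $d\le k^2$, we have $|Y|\le d^b\le N^{12}$ and $|W|\le N^{13}n^{1/100}\le Z$. Lemma B.1 with $\rho=b$ gives a ratio of at least $B/(16b)=\Omega(\log n\log k/\log N)$. □

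With $m=1$ and constant $b$, Lemma B.4 also shows that a tree with $d^{O(1)}$ leaves that is safe on the whole cube has ratio $\Omega(d)$. So the dependence of the ratio on $d$ in Theorem 1.3 is optimal for two classes.

### B.3 Many Priority Classes

We now show that a tree of subcubic size pays $\Omega(\log n)$ separately for each of up to $\Theta(\log\log n)$ classes. The reason is that it cannot afford many further queries after a typical failed test. It must then return a label whose priority covers every scale that it has not yet ruled out.

*Proof of the lower bound in Theorem 1.1(b).* Let $d$ be the power of two with $k/4<d\le k/2$, and let $J=\min\{s-1,\log B-4\}$. The assumed range of $N$ implies $k\ge\log^5n$. For large $n$ we thus have

$$J\ge1,\qquad d\ge2B^2,\qquad N\le d^3/(8B^4).\tag{6}$$

**Claim B.5.** *There is a family $\mathcal L$ of $d$ distinct subsets of $[d]$, each of size $B$, such that*

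1. *every coordinate lies in at most $B^2$ members, and*
2. *every set of $d/B$ coordinates meets at least $d/2$ members.*

*Proof of Claim B.5.* Choose the members independently and uniformly. Two of them coincide with probability at most $d^2/\binom dB=o(1)$. Item 1 fails with probability at most $d(e/B)^{B^2}=o(1)$, since $d\le2^{200B}$.

A member misses a fixed set of $d/B$ coordinates with probability at most $1/e$. By Hoeffding's inequality, more than $d/2$ members miss it with probability at most $e^{-d/30}$. There are at most $(eB)^{d/B}=e^{o(d)}$ such sets, so item 2 also fails with probability $o(1)$. □

**The instance.** The members of $\mathcal L$ are the centers of *level* 0. For $1\le j\le J$, partition $[d]$ into intervals of length $\ell_j=2^{j+2}B$. These are the centers of level $j$. Priority increases with the level. There are at most $2d\le k$ centers and at most $s$ classes.

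Let $Y$ be the multiset of the $d^2$ points $c\cup\{u\}$ with $c\in\mathcal L$ and $u\in[d]$. It contains $\mathcal L$, and we may take $\rho=1$.

Divide each interval $h$ into $8B$ equal parts. The witnesses are the sets $w=y\cup z$, where $y\in Y$ and $z$ is obtained from an interval $h$ by deleting $B$ parts. Then $|W|\le d^32^{8B}\le n^{11/100}\le Z$.

If $h$ has level $j$, then $\|w-h\|\le\ell_j/8+B+1<3\ell_j/8$. A center of lower level has at most $\ell_j/2$ elements, so its distance from $w$ is at least $7\ell_j/8-\ell_j/2=3\ell_j/8$. Thus $w$ must receive a label of level at least $j$.

Fix a faithful tree with at most $N$ leaves that is safe on $W$. Put $p_j=Bd/\ell_j=d/2^{j+2}$. By the choice of $J$, we have $p_j\ge4d/B$.

**Claim B.6.** *If the path of $y\in Y$ has fewer than $p_j$ queries, then the label of $y$ has level at least $j$, and $y$ has cost at least $\ell_j/2$.*

*Proof of Claim B.6.* There are $d/\ell_j$ intervals of level $j$, so one of them contains at most $B$ of the queries. Delete $B$ parts of it that cover these queries, and call the result $z$. The witness $y\cup z$ follows the path of $y$, so their common label has level at least $j$. This label has at least $\ell_j$ elements, while $|y|\le B+1\le\ell_j/2$. □

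In particular, by faithfulness, the path of every $c\in\mathcal L$ has at least $p_1$ queries.

Call $c\in\mathcal L$ *early* if one of its first $d/B$ answers is 1. At least $d/2$ centers are early. If the zero path has at least $d/B$ queries, this follows from item 2 of Claim B.5. Otherwise it follows because at most one center reaches the end of the zero path.

Call a pair $(c,u)$ a *departure at position $p$* if $c$ is early, $u\notin c$, $p>d/B$, and $u$ is the $p$th query on the path of $c$. The point $c\cup\{u\}$ follows the path of $c$ until that query and then leaves it. Call the departure *long* if this point makes at least $d/B$ further queries.

**Claim B.7.** *There are at most $d^2/(8B)$ long departures.*

*Proof of Claim B.7.* Fix a node $v$, and suppose that $c\cup\{u\}$ visits $v$ after its departure. The first answer 1 on the path to $v$ is at a coordinate of $c$. By item 1 of Claim B.5, there are at most $B^2$ choices for $c$. Given $c$, the coordinate $u$ is the only one outside $c$ with answer 1 on that path.

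So each node is visited in this way by at most $B^2$ departures, while each long departure visits at least $d/B$ internal nodes. By (6), there are at most $NB^3/d\le d^2/(8B)$ long departures. □

**Final calculation.** Fix $j\in\{1,\dots,J\}$ and consider the positions in $(p_j/4,\,p_j/2]$. All of them exceed $d/B$ and occur on the path of every early center $c$. At most $B$ of them query an element of $c$, and $p_j/4\ge d/B\ge2B$. So there are at least $(d/2)(p_j/8)=dp_j/16$ departures at these positions.

By Claim B.7, at most $d^2/(8B)\le dp_j/32$ of them are long. Each of the others gives a point of $Y$ whose path has fewer than $p_j/2+d/B\le p_j$ queries. By Claim B.6, the total cost of these points is at least

$$\frac{dp_j}{32}\cdot\frac{\ell_j}{2}=\frac{d^2B}{64}.$$

The ranges of positions for different $j$ are disjoint. So the average cost on $Y$ is at least $JB/64$, and Lemma B.1 gives a ratio of $\Omega(\log n\cdot\min\{s,\log\log n\})$. □

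## C SAFE EXPLAINABLE $k$-MEANS

In this section, distances are Euclidean and the cost of a point is its squared distance. On $\{0,1\}^d$ this cost equals the $\ell_1$ distance, so the lower bounds of Appendix B still hold. Unlike for $k$-medians, the size of a safe tree must grow with $d$.

**Theorem C.1.** *Every $k$-means instance with $n\ge k$ points has a safe tree with $O(kds)$ leaves and ratio $O(s\log n\cdot\log^2k\log\log 2k)$. For even $k$, there are instances with two classes and $O(kd)$ points on which every faithful safe tree has more than $kd/2$ leaves.*

*Proof.* Makarychev and Shan (2022) construct a random tree, labeled by reference centers, with at most $2k$ leaves in expectation and expected ratio $O(\log^2k\log\log 2k)$. We extend its leaves using exponential thresholds, as in max-stable sketches (Andoni, 2017).

Let $q=4\ln4n$. At a leaf labeled $c$, go through the classes $P_j$ above the class of $c$, starting with the highest. Let $h_j$ be the center of $P_j$ closest to $c$, and let $R_j=\|c-h_j\|_2$. Draw independent exponential variables $E_1,\dots,E_d$ of mean 1. Use $2d$ cuts to test whether $(x_i-c_i)^2\le R_j^2E_i/q$ for all $i$, and return $h_j$ if the test fails. Return $c$ if all tests pass.

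Test $j$ passes with probability $\exp(-q\|x-c\|_2^2/R_j^2)$. Suppose that $P_j$ is the highest class containing a closest center of $x$, and that it is above the class of $c$. Then $\|x-c\|_2\ge R_j/2$, and $x$ is demoted only if it passes test $j$. This has probability at most $e^{-q/4}=1/(4n)$.

For any $x$, test $j$ fails with probability at most $q\|x-c\|_2^2/R_j^2$, and $\|x-h_j\|_2^2\le2\|x-c\|_2^2+2R_j^2$. So the expected cost grows by a factor of at most $2+2sq$. The argument of Lemma 5.4 completes the upper bound.

For the lower bound, take low-priority centers $c_a=3ad\cdot\mathbf 1$ and high-priority centers $h_a=c_a+\mathbf 1$, for $a=1,\dots,k/2$. The point $c_a+d\,e_i$ has squared distance $d^2-d$ from $h_a$ and at least $d^2$ from every low-priority center. A faithful safe tree must separate it from $c_a$. This requires a cut in coordinate $i$ with threshold in $[3ad,\,3ad+d)$, and these $kd/2$ cuts are distinct. □
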